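\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{question}{\bf Question}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Short and Wide Paths in Randomly Weighted Sparse Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bottleneck distance between two nodes is the least value, over paths joining them, of the number of hops times the largest edge weight. It was introduced to describe pipelined flow, and its distribution in random networks was left open. We study it for independent, identically distributed weights in $(0,1]$. On every network with uniformly integrable degrees whose large sets expand, we prove that for all but a small fraction of pairs it is within an additive constant of an ultrametric, the larger of two numbers attached to the endpoints. The constant depends neither on the size of the network nor on the weight law.

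We then compute the distribution in two standard ensembles. For Newman--Watts small worlds we determine the distance up to an error bounded in probability, for every weight law. When the tradeoff between length and width has a unique, smooth, nondegenerate optimum, a positive fraction of pairs lie near a multiple of $\log n-\frac12\log\log n$ and obey an explicit randomly shifted Gumbel law. For Barab\'asi--Albert networks with at least two edges per new node, we find the limit law on the scale $\log n/\log\log n$.
\end{abstract}

\section{Introduction}
Network science often summarizes a system by the distances between its nodes, and interprets them by comparison with random ensembles \cite{WS,BA}. The appropriate distance depends on how the system carries flow. For a commodity pipelined along one route, Marla, Varshney, Shah, Prakash, and Gale \cite{Marla} proposed the \emph{bottleneck distance}, which charges a path its number of hops times its largest weight. They computed its all-pairs distribution in transportation, social, and neuronal networks and found no common law. They closed by asking for an analytical description in random ensembles, such as small worlds and scale-free networks.

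Much is known for additive distances. Hop distances have been determined in small worlds \cite{BarbourReinert} and preferential attachment networks \cite{BR,HofstadZhu}. With random weights, the least total weight has a randomly shifted Gumbel law in many sparse ensembles \cite{BHH,KV}. The bottleneck distance is not additive, however, and a subpath of an optimal path need not be optimal \cite{Marla}. If length is ignored, the problem becomes percolation, which has been studied on general expanders \cite{AlonBS,AliBS}. That theory tells us at which weight two nodes become connected, but not what the connection costs. We know of no earlier limit theorem for the bottleneck distance.

We take the weights to be independent and identically distributed in $(0,1]$ and address three questions.
\begin{question}
Does the bottleneck distance have a structure common to many networks, even though its distribution varies?
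\end{question}
\begin{question}
What is its distribution in small-world and scale-free ensembles?
\end{question}
\begin{question}
Do its fluctuations resemble those of additive distances?
\end{question}

The first answer needs no model for the topology. On any sparse network whose large sets expand, the bottleneck distance of most pairs is, up to an additive constant, a nondecreasing function of the width of the widest path. That width is the larger of two numbers attached to the endpoints (Theorem~\ref{thm:ultra}). The difficulty is that each pair must be examined at the random level where it first becomes connected, and at that level it is an exceptional pair. We show that this level is set by an edge near an endpoint, and then resample the edge.

For Newman--Watts small worlds \cite{NW} we identify the nondecreasing function up to a bounded error (Theorem~\ref{thm:sw}). For Barab\'asi--Albert networks with at least two edges per new node, we identify it to leading order (Theorem~\ref{thm:ba}). Both results allow atoms in the weight law, as with the inverse synapse counts of \cite{Marla}.

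Finally, in small worlds whose length--width tradeoff has a unique, smooth, nondegenerate optimum, we obtain the exact fluctuation law near the smallest typical distance (Theorem~\ref{thm:gumbel}). It has the Gumbel form of \cite{BHH}, with two differences. About $\sqrt{\log n}$ hop counts compete, which lowers the distance by a multiple of $\log\log n$. Also, one route can be cheap at several hop counts, and the ballot theorem gives the resulting correction.

\section{Random Weight Model of Pipelined Flow}
\subsection{Distance and Width}
\begin{definition}
Let $G=(V,E)$ be a weighted graph on $n$ nodes, possibly with loops and parallel edges. The \emph{bottleneck distance} and the \emph{width} between distinct nodes $s,t$ are
\[
d_B(s,t)=\min_P\,|P|\max_{e\in P}w_e,\qquad w(s,t)=\min_P\max_{e\in P}w_e,
\]
where $P$ ranges over paths from $s$ to $t$ and $|P|$ is the number of hops.
\end{definition}

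Throughout, the weights are independent given $G$, with distribution function $F$ on $(0,1]$. Unless fixed explicitly, $s$ and $t$ are independent uniform nodes. We write $O_{\PP}(1)$ for a sequence bounded in probability.

Let $Q(p)=\inf\{a:F(a)\ge p\}$, and write $w_e=Q(U_e)$ with independent uniform \emph{labels} $U_e\in[0,1]$. An edge is \emph{open at level $p$} if $U_e\le p$. The open edges form a graph $G_p$ with hop distance $d_p$ and largest component $L_p$, where ties are broken by a fixed rule. Let $\xi=\xi(s,t)$ be the least level at which $s$ and $t$ are connected, so that $w(s,t)=Q(\xi)$. For $u>0$ put
\[
f_u(x,y)=\min_{p\ge u}Q(p)\,d_p(x,y).
\]

\begin{proposition}\label{prop:f}
Let $s\ne t$. Then $d_B(s,t)=f_u(s,t)$ for $u\le\xi$. Moreover,
\begin{equation}\label{eq:levels}
f_u(s,t)\le x\iff d_{F(x/h)}(s,t)\le h\ \text{ for some integer }1\le h\le x/Q(u).
\end{equation}
The function $f_u$ is nondecreasing in $u$, depends on $u$ only through $Q(u)$, and is determined by the values $\max(U_e,u)$. It changes by at most $1$ when either argument moves along an edge of $G_u$.
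\end{proposition}
\begin{proof}
A path with largest label $p$ has largest weight $Q(p)$, which gives the first claim. Equation \eqref{eq:levels} follows because $Q(p)\le a$ is equivalent to $p\le F(a)$. The rest follows from \eqref{eq:levels}, the definition, and $Q\le1$.
\end{proof}

\subsection{Sparse Expanders}
\begin{definition}\label{def:exp}
A sequence of possibly random graphs on $n\to\infty$ nodes is a \emph{sparse expander sequence} if for every $\eps>0$ there is $\delta>0$ such that, with probability tending to one:
\begin{itemize}
\item[(S)] every set of at most $\delta n$ nodes meets at most $\eps n$ edges;
\item[(E)] every cut with at least $\eps n$ nodes on each side has at least $\delta n$ edges.
\end{itemize}
\end{definition}
Condition (S) is uniform integrability of the degrees. It implies that $|E|=O(n)$. Iterating it shows that, for fixed $R$, the $R$-neighborhood of a small enough fraction of the nodes has at most $\eps n$ nodes. Condition (E) implies that one component contains all but $o(n)$ nodes.

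Bounded-degree expanders qualify. The Appendix verifies the definition for Newman--Watts and Watts--Strogatz small worlds, Barab\'asi--Albert networks, and the Erd\H{o}s--R\'enyi giant component, with the parameter ranges stated there.

\section{Ultrametric Structure of Bottleneck Distance}
In the lemmas of this section, $n$ is large and $G$ is a fixed graph satisfying (S) and (E) for the finitely many values of $\eps$ that are used. Constants depend on the stated tolerances and on the function $\eps\mapsto\delta$ of Definition~\ref{def:exp}, but not on $n$ or $F$.

\subsection{A Fixed Level}
We use Menger's theorem and sprinkling as in \cite{AlonBS,AliBS}.

\begin{lemma}\label{lem:paths}
For every $\eps>0$ there is $R$ such that any two disjoint sets of at least $\eps n$ nodes are joined by at least $n/R$ edge-disjoint \emph{light} paths, meaning paths with at most $R$ edges and all degrees at most $R$.
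\end{lemma}
\begin{proof}
By (E) and Menger's theorem there are $\delta n$ edge-disjoint paths. At most $|E|/R$ are longer than $R$. At most $2|E|/R$ nodes have degree above $R$, and by (S) these meet at most $\delta n/3$ edges when $R$ is large.
\end{proof}

\begin{lemma}\label{lem:giant}
For every $\eps>0$ there are $N$ and $\eta>0$ such that, for all $p\in[0,1]$:
\begin{itemize}
\item[(a)] in expectation, at most $\eps n$ nodes outside $L_p$ lie in components of $G_p$ with at least $N$ nodes;
\item[(b)] $\EE|L_{p'}\setminus L_p|\le2\eps n$ whenever $p\le p'\le\min(p+\eta,1)$;
\item[(c)] $\EE\big||L_p|-\EE|L_p|\big|\le3\eps n$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $p_0=\eps n/(2|E|)$. For $p\le p_0$ it suffices to count endpoints of open edges, so assume $p>p_0$. Call a component \emph{large} if it has at least $N$ nodes. Call a closed edge a \emph{junction} if it joins two distinct large components. We bound the number $J$ of junctions by the argument of Aizenman, Kesten, and Newman \cite{AKN}, in the ghost field form of \cite{Hutchcroft}.

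Color each node green independently with probability $1/N$, and call a component green if it has a green node. For a component $A$, let $e(A)$ be the number of edges of $G$ meeting it. Let $\chi(A)$ be the sum of $\mathbf 1\{U_e\le p\}-p$ over those edges, and let $Y$ be the sum of $\chi(A)$ over green components.

Fix an edge $e$ and condition on the colors and the other labels. The expected contribution of $e$ to $Y$ is $-p(1-p)$ if its ends lie in distinct green components of $G_p-e$, and zero otherwise. A large component is green with probability at least $1/2$, so $-\EE Y\ge p\,\EE J/4$.

A component with $e(A)\ge1$ is green with probability at most $(2e(A)/N)^{1/3}$, and $e(A)$ is at most the sum of its degrees. Writing $A_v$ for the component of $v$, we get
\[
|\EE Y|\le(2/N)^{1/3}\sum_{v:\deg v>0}\deg(v)\,\EE\frac{|\chi(A_v)|}{e(A_v)^{2/3}}.
\]
Exploring $A_v$ one edge at a time shows that $\chi(A_v)=S_{e(A_v)}$ for a centered random walk $S$ with steps bounded by $1$. By Hoeffding's inequality, $\EE\sup_j|S_j|/j^{2/3}$ is at most an absolute constant. Hence $\EE J=O(nN^{-1/3})$.

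Take $R$ from Lemma~\ref{lem:paths} for $\eps/6$. Suppose a light path has its ends in distinct large components, and open its edges one at a time. The edge that finally connects the ends is a junction just before it is opened. So this event has probability at most $(2/p_0)^R\sum_e\PP(e\text{ is a junction})$, with the sum over the path. Each edge lies on boundedly many light paths, so the expected number of such paths is $O(nN^{-1/3})$.

If more than $\eps n/2$ nodes lie in large components other than $L_p$, the large components split into two groups of at least $\eps n/6$ nodes each. There are then at least $n/R$ such paths. For large $N$, this has probability at most $\eps/2$.

(b) The claim is immediate for $p'\le p_0$. Otherwise $G_p$ arises from $G_{p'}$ by deleting each edge with probability at most $\eta/p_0$. So $L_{p'}$ breaks into at most $1+\eta|E|/p_0$ pieces in expectation. For small $\eta$, the pieces with fewer than $N$ nodes cover at most $\eps n$ nodes in expectation. Part (a) handles the others.

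(c) The number of nodes in large components changes by at most $2N$ when one edge changes, so its variance is $O(N^2n)$. By (a), it differs from $|L_p|$ by at most $\eps n+N$ in expectation.
\end{proof}

\begin{definition}
A pair $(s,t)$ connected in $G_u$ is \emph{$(\delta,C)$-typical at level $u$} if at most $\delta n^2$ pairs $(x,y)$ connected in $G_u$ have $|f_u(x,y)-f_u(s,t)|>C$.
\end{definition}

\begin{lemma}\label{lem:typical}
For all $\eps,\delta>0$ there is $C$ such that, for each $u\in(0,1]$, the probability that $(s,t)$ is connected in $G_u$ but not $(\delta,C)$-typical is at most $\eps$.
\end{lemma}
\begin{proof}
Let $\alpha>0$ be small. We first find $C_1$ such that, with probability at least $1-2\alpha$, any two sets of $\alpha n$ or more nodes in $L_u$ are within $d_u$-distance $C_1$.

By Lemma~\ref{lem:giant}(b), choose $\eta$ so that $|L_u\setminus L_{\max(u-\eta,0)}|\le\alpha n/2$ with probability at least $1-\alpha$. On this event the claim is vacuous unless $u\ge\eta$ and $|L_{u-\eta}|\ge\alpha n/2$.

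Condition on $G_{u-\eta}$. Partition $L_{u-\eta}$ into connected parts with at least $N$ nodes and diameter at most $3N$. To do so, repeatedly remove from a rooted spanning tree a minimal descendant subtree with at least $N$ nodes, and merge the remainder with an adjacent part. There are at most $4^{n/N}$ pairs of unions of parts. By Lemma~\ref{lem:paths}, two disjoint unions of size at least $\alpha n/2$ fail to be joined by a light path of $G_u$ with probability at most $\exp(-\eta^Rn/R)$. For large $N$ a union bound applies. Enlarging the two given sets to unions of parts proves the claim with $C_1=6N+R$.

Now take two subsets of $L_u\times L_u$ with at least $2\alpha n^2$ pairs each. Each has at least $\alpha n$ rows containing at least $\alpha n$ pairs. Apply the claim first to these sets of rows, and then within the two rows obtained. We find a pair in each subset whose $f_u$-values differ by at most $2C_1$. Applied to the lowest and highest values, this shows that all but $5\alpha n^2$ pairs in $L_u$ have values in one interval of length $2C_1$.

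By Lemma~\ref{lem:giant}(a), with probability at least $1-\alpha$ at most $\alpha n^2$ connected pairs lie outside $L_u$. Take $\alpha\le\min(\eps,\delta)/9$ and $C=2C_1$.
\end{proof}

\subsection{The Level at Which a Pair Connects}
The next proof adapts the invasion argument of H\"aggstr\"om, Peres, and Schonmann \cite{HPS} to finite graphs without symmetry.

\begin{lemma}\label{lem:outlet}
For every $\eps\in(0,1/10)$ there are constants $u_0>0$ and $N$ with the following property. There is a level $q\ge u_0$ depending only on $G$, and a set $\mathcal E(s,t)$ of at most $N$ edges depending only on $G,s,t$. Put $K=L_q$, and let $\zeta_v$ be the least level $p\ge q$ at which $v$ is connected to $K$. With probability $1-O(\eps)$, where the implied constant is absolute,
\[
|K|\ge\eps n/2,\qquad \xi=\max(\zeta_s,\zeta_t),\qquad \xi=U_e\ \text{ for some }e\in\mathcal E(s,t).
\]
\end{lemma}
\begin{proof}
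Choose $q$ with $\EE|L_q|=\eps n$. It is bounded below because $\EE|L_q|\le1+q|E|$. By Lemma~\ref{lem:giant}(c), $|K|\ge\eps n/2$ with probability at least $1-\eps$. By Lemma~\ref{lem:giant}(b), there is a constant $\eta>0$ with $q+\eta<1$ and $\EE|L_{q+\eta}|\le2\eps n$. Hence $q+\eta<\zeta_s<\infty$ with probability $1-O(\eps)$.

For a node $v$ with $q+\eta<\zeta_v<\infty$, its \emph{pond} is its component among the edges with labels below $\zeta_v$. The function $\zeta$ is constant on a pond, and distinct ponds are disjoint. We show that the pond of $s$ usually has bounded size.

Condition on $G_q$, with $|K|\ge\eps n/2$. By Lemma~\ref{lem:paths}, all but $\eps n$ nodes are within a bounded distance $R$ of $K$ in $G$. Grow a breadth-first forest in $G$ from $K$ to depth $R$, and call its trees \emph{cells}. At most $n/M$ cells have more than $M$ nodes. By (S), these cover at most $\eps n$ nodes when $M$ is large. Call the other cells, and their nodes, \emph{good}. At most $2\eps n$ nodes are not good. So at most $4\eps n$ nodes lie in ponds that are less than half good.

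Run Prim's algorithm from $s$: reveal the labels at each visited node, and cross the lowest edge leaving the visited set. The algorithm visits the whole pond of $s$ before any other node. When it first enters a good cell, at a node $v$, no label of that cell's tree has been revealed. Test whether the tree path from $v$ to $K$ is open at level $q+\eta$. Given the past, the test succeeds with probability at least $\eta^R$. It cannot succeed if $v$ is in a pond. Thus the pond of $s$ meets $j$ good cells with probability at most $(1-\eta^R)^j$, which is below $\eps$ for a constant $j$.

So with probability $1-O(\eps)$, both $s$ and $t$ have ponds with fewer than $2jM$ nodes, and these ponds are distinct. Every path between them must leave both ponds, and both connect through $K$. Therefore $\xi=\max(\zeta_s,\zeta_t)$, and this is the label of an edge meeting one of the ponds.

Let $\mathcal E(s,t)$ consist of the edges within distance $2jM$ of $s$ or $t$ if there are at most $N$ of them, and be empty otherwise. By (S), few nodes are near a node of very large degree. So the second case has probability at most $\eps$ for large $N$.
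\end{proof}

\begin{lemma}\label{lem:transfer}
For each $u$, let $B_u$ be an event determined by $s,t$ and the values $\max(U_e,u)$, jointly measurably in $u$. With the constants of Lemma~\ref{lem:outlet},
\[
\PP(B_\xi)\le O(\eps)+\frac N{u_0}\int_{u_0}^1\PP(B_u)\,du.
\]
\end{lemma}
\begin{proof}
Outside an event of probability $O(\eps)$, $B_\xi$ implies that $U_e\ge u_0$ and $B_{U_e}$ holds for some $e\in\mathcal E(s,t)$. For fixed $s,t,e$,
\[
\PP(B_u\mid U_e=u)=\PP(B_u\mid U_e\le u)\le\PP(B_u)/u.
\]
Integrate over $u$, sum over $e$, and average over $s,t$.
\end{proof}

\begin{theorem}\label{thm:ultra}
Consider a sparse expander sequence and $\eps>0$. There is $C$ such that the following holds with probability at least $1-\eps$, for every weight law $F$ on $(0,1]$ and all large $n$. There are numbers $(\omega_v)_{v\in V}$ and a nondecreasing function $M$, depending on the weighted graph, such that all but $\eps n^2$ pairs satisfy
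\[
w(s,t)=\max(\omega_s,\omega_t),\qquad \big|d_B(s,t)-\max\{M(\omega_s),M(\omega_t)\}\big|\le C.
\]
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:outlet} and put $\omega_v=Q(\min(\zeta_v,1))$. For $u\ge q$, let $M(Q(u))$ be the lower median of $f_u$ on $K\times K$. By Proposition~\ref{prop:f}, this is well defined and nondecreasing.

Let $B_u$ be the event that $(s,t)$ is connected in $G_u$ but not $(\eps^2/10,C)$-typical. By Lemma~\ref{lem:typical}, choose $C$ so that $\PP(B_u)\le\eps u_0/N$ for all $u$. Lemma~\ref{lem:transfer} gives $\PP(B_\xi)=O(\eps)$.

So with probability $1-O(\eps)$, the conclusions of Lemma~\ref{lem:outlet} hold and $(s,t)$ is typical at level $\xi$. The set $K\times K$ then has at least $\eps^2n^2/4$ pairs, all connected in $G_\xi$. More than half of them have $f_\xi$-values within $C$ of $f_\xi(s,t)=d_B(s,t)$. The same is therefore true of their median, $M(Q(\xi))=\max\{M(\omega_s),M(\omega_t)\}$. Apply Markov's inequality to the fraction of exceptional pairs, and rename $\eps$.
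\end{proof}

The next proposition reduces the computation of the distance to two moments at a fixed level.

\begin{proposition}\label{prop:cal}
Consider a sparse expander sequence and deterministic measurable functions $a_n(u),b_n(u)$. Suppose that for almost every $u$, either $\PP(\xi\le u)\to0$ or both of the following hold:
\begin{itemize}
\item[(i)] $\lim_{C\to\infty}\limsup_n\PP(f_u(s,t)<a_n(u)-C)=0$;
\item[(ii)] there are random $Z_{xy}\ge0$, vanishing unless $f_u(x,y)\le b_n(u)$, with $\sum Z_{xy}\to1$ in probability and $\EE\sum Z_{xy}^2=O(n^{-2})$.
\end{itemize}
Then $a_n(\xi)-O_{\PP}(1)\le d_B(s,t)\le b_n(\xi)+O_{\PP}(1)$.
\end{proposition}
\begin{proof}
By Cauchy--Schwarz, at least $(\sum Z_{xy})^2/\sum Z_{xy}^2$ pairs have $f_u\le b_n(u)$. For small $\delta$, this exceeds $\delta n^2$ with probability close to one. Every $(\delta,C)$-typical pair then has $f_u\le b_n(u)+C$.

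Let $B_u^C$ be the event that $\xi\le u$ and $f_u(s,t)\notin[a_n(u)-C,b_n(u)+C]$. Lemma~\ref{lem:typical} and (i) give $\lim_C\limsup_n\PP(B_u^C)=0$ for almost every $u$. Average Lemma~\ref{lem:transfer} over $G$. Let $n\to\infty$ and $C\to\infty$ using Fatou's lemma and bounded convergence, and then let $\eps\to0$.
\end{proof}

\begin{remark}\label{rem:theta}
Suppose that, for each $N$ and $p$, the fraction of nodes in components of $G_p$ with at least $N$ nodes converges in probability to a constant $\theta_N(p)$. Put $\theta=\lim_N\theta_N$. By Lemma~\ref{lem:giant}, $\theta$ is continuous and
\begin{equation}\label{eq:width}
\PP(\xi\le p)\to\theta(p)^2,\qquad \PP(w(s,t)\le a)\to\theta(F(a))^2 .
\end{equation}
See \cite{AliBS} for the locality of the giant component.
\end{remark}

\section{All-Pairs Bottleneck Distance Distribution in Small Worlds}
\begin{definition}
Fix an integer $k\ge1$ and $c>0$. The \emph{Newman--Watts small world} is a ring of $n$ nodes with a lattice edge between nodes at ring distance at most $k$. Each pair also receives a \emph{shortcut} independently with probability $c/n$.
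\end{definition}

Let $D_p(j)$ be the hop distance from $0$ to $j$ at level $p$ in the range-$k$ lattice on $\mathbb Z$. Put
\[
\Phi(p,\lambda)=cp\sum_{j\in\mathbb Z}\EE\big[e^{-\lambda(D_p(j)+1)};\,D_p(j)<\infty\big],\qquad p_c=\inf\{p:\Phi(p,0)>1\}<1.
\]
For $p>p_c$, define $\lambda(p)>0$ by $\Phi(p,\lambda(p))=1$. Otherwise put $\lambda(p)=0$. A lattice ball of radius $r$ has $O(r)$ nodes and depends on $O(r)$ edges. Hence $\Phi$ is smooth for $\lambda>0$, and $\lambda(p)$ is smooth and increasing on $(p_c,1]$.

The neighborhoods of $s$ and $t$ in $G_p$ converge to independent copies of the following branching process. The root is born at time $0$. An individual born at time $T$ has its own copy of the lattice, and each site $j$ with $D_p(j)<\infty$ gives it a Poisson$(cp)$ number of children, born at time $T+D_p(j)+1$. So Remark~\ref{rem:theta} applies, with $\theta(p)$ the survival probability. This vanishes for $p\le p_c$.

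\subsection{Counting Routes}
Fix $u>p_c$ and a hop bound $H=\lceil A\log n\rceil$, with $A$ a large constant. Estimates below are uniform in $p\in[u,1]$ and $h\le H$. Put $\mu_p(h)=e^{\lambda(p)h}/n$ and
\[
q_p(\ell)=cp\,e^{-\lambda(p)\ell}\sum_j\PP(D_p(j)+1=\ell),\qquad g_p=\sum_{r\ge0}q_p^{*r},\qquad Y_p(h)=\frac{\mu_p(h+1)\,g_p(h+1)}{cp}.
\]
The probability laws $q_p$ have uniformly exponential tails, and $q_p(1)$ is bounded below. So the renewal theorem holds uniformly: $g_p(\ell)\to1/\bar\ell(p)$, where $\bar\ell(p)$ is the mean of $q_p$. Also $g_p\le1$.

\begin{definition}
Two nodes are \emph{far} if their ring distance exceeds $20kH$. A \emph{route} from $a_0$ to $b_r$ is a sequence of \emph{segments} $(a_0,b_0),\dots,(a_r,b_r)$ with $r\le H$. The $a_i$ must be pairwise far, and each $b_i$ must lie in the \emph{window} of nodes within $kH$ of $a_i$. If all shortcuts $b_{i-1}a_i$ belong to $G_p$, the route's \emph{length at level $p$} is $r$ plus the level-$p$ lattice distances from each $a_i$ to $b_i$. Otherwise it is infinite. Two routes are \emph{linked} if a window of one meets a window of the other.
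\end{definition}
Lengths up to $H$ depend only on the route's \emph{data}: the states and labels of its shortcuts, and the lattice labels in its windows. Unlinked routes have disjoint data.

\begin{lemma}\label{lem:first}
We have $\PP(d_p(s,t)\le h)\le\sum_{i\le h}Y_p(i)=O(\mu_p(h))$. Between fixed nodes at ring distance at least $\sqrt n$, the expected number of routes of length $h$ is at most $Y_p(h)$, and is $(1+o(1))Y_p(h)$ as $h\to\infty$.
\end{lemma}
\begin{proof}
Let each possible shortcut lead to a fresh copy of the lattice. This gives a covering graph, as in \cite{BS}. Run breadth-first search from $s$, and read the state of each examined edge from its lift at the current node. Distinct edges have distinct lifts, so the ball around $s$ injects into a ball of the independently percolated cover. In the cover, the expected number of nodes at distance $h$ is at most
\[
\sum_{r\ge0}(cp)^r\sum_{j_0,\dots,j_r}\PP\Big(r+\sum_iD^{(i)}_p(j_i)=h\Big)=nY_p(h),
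\]
where the $D_p^{(i)}$ are independent copies. This proves the first claim.

Given $r\ge1$ and the displacements $j_i$, there are $n^{r-1}(1-O(H^3/n))$ routes between the fixed nodes. Their shortcuts are open with probability $(cp/n)^r$. The missing term $r=0$ is $O(h/n)$.
\end{proof}

\begin{lemma}\label{lem:second}
Fix a route $\gamma$ and condition on its data. Let $X$ be the expected number of routes $\gamma'\ne\gamma$ from $x$ to $y$ that are linked to $\gamma$ and have length at most $h$ at level $p$.
\begin{itemize}
\item[(a)] Always $X\le H^{O(1)}(1+\mu_p(h))$.
\item[(b)] If each of $x,y$ is either the corresponding end of $\gamma$ or far from all its nodes $a_i$, then $X=O(\mu_p(h))$.
\item[(c)] If both are far from all the $a_i$, then $X=O(\mu_p(h)/\sqrt n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\lambda=\lambda(p)$. Call a segment of $\gamma'$ \emph{pinned} if it is first or last, or its window meets a window of $\gamma$. Consecutive pinned segments are joined by a shortcut of $\gamma$ or by an \emph{excursion}, which consists of other shortcuts and unpinned segments. Excursions use fresh, mutually disjoint data. As in Lemma~\ref{lem:first}, the expected number of excursions of length $\ell$ with given ends is $O(e^{\lambda\ell}/n)$.

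Each end of an excursion has $O(H^2)$ possible positions. These ends determine the rest of $\gamma'$. Indeed, between excursions it follows the shortcuts of $\gamma$, and it cannot return to a window of $\gamma$ because its own segments are far apart. So routes with $i\ge1$ excursions contribute at most $e^{\lambda h}(CH^5/n)^i$. At most one route has no excursion. This proves (a), and shows that $i\ge2$ contributes $O(\mu_p(h)/\sqrt n)$. In case (c), a linked route needs two excursions.

In case (b), a route without excursions equals $\gamma$. A route with one excursion follows $j\ge0$ initial shortcuts of $\gamma$, moves a ring distance $v$, and makes the excursion. It then moves a ring distance $v'$ and follows $j'\ge0$ final shortcuts of $\gamma$. The excursion has length at most $h-j-j'-(v+v')/k$. Summing over $j,j',v,v'$ gives $O(e^{\lambda h}/n)$.
\end{proof}

\subsection{The Distance up to a Bounded Error}
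\begin{theorem}\label{thm:sw}
In the Newman--Watts small world with any weight law $F$ on $(0,1]$, put
\[
x_n(w)=\inf\Big\{x:\sum_{1\le h\le x/w}e^{h\lambda(F(x/h))}\ge n\Big\}.
\]
Then
\[
d_B(s,t)=x_n(w(s,t))+O_{\PP}(1).
\]
Consequently $d_B(s,t)/\log n$ converges in distribution to $\Psi(\Omega)$, where
\[
\Psi(w)=\min_{w\le a\le1}\frac{a}{\lambda(F(a))},\qquad \PP(\Omega\le a)=\theta(F(a))^2.
\]
\end{theorem}
\begin{proof}
Fix $u>p_c$, put $w=Q(u)$, and let $S(x)$ be the sum defining $x_n(w)$. We have $S(x)\le(x/w)e^{x/\Psi(w)}$. The term $h=\lfloor x/a\rfloor$ for a minimizing $a$ gives $S(x)\ge e^{x/\Psi(w)-O(1)}$. So $x_n(w)/\log n\to\Psi(w)$. Since $\Psi\circ Q$ is monotone and $\theta$ is continuous, the second claim follows from the first and \eqref{eq:width}. For the first, we check Proposition~\ref{prop:cal} with $a_n(u)=b_n(u)=x_n(w)$.

By \eqref{eq:levels} and Lemma~\ref{lem:first}, $\PP(f_u(s,t)\le x)=O(S(x)/n)$ for $x\ge1$. Since $F(1)=1$, we have $F(x/(h+1))\ge F((x-1)/h)$. Hence $S(x-1)\le e^{-\lambda(u)}S(x)$, which proves (i).

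For (ii), put $x=x_n(w)$, $p_h=F(x/h)$, and $\mu_h=\mu_{p_h}(h)$ for $h\le x/w$. Right continuity gives $\mu:=\sum_h\mu_h\ge1$. For nodes $y,y'$ at ring distance at least $\sqrt n$, let $N_{yy'}$ count the pairs $(\gamma,h)$ in which $\gamma$ is a route from $y$ to $y'$ of length at most $h$ at level $p_h$. For closer nodes put $N_{yy'}=0$.

By Lemma~\ref{lem:first}, the total $N=\sum N_{yy'}$ has mean of order $n^2\mu$. Only linked routes contribute to its variance. Given one route, apply Lemma~\ref{lem:second}(a) to the $O(nH^2)$ pairs of ends near it, and Lemma~\ref{lem:second}(c) to the others. This gives $\operatorname{Var}N=o(n^4\mu^2)$.

It remains to show that $\EE N_{yy'}^2=O(\mu^2)$, for then $Z_{yy'}=N_{yy'}/\EE N$ satisfies (ii). Pairs of distinct routes contribute $O(\mu^2)$ by Lemma~\ref{lem:second}(b). Suppose one route is counted at both $h\le h'$. Its shortcuts are then open at level $p'=p_{h'}$, and its length at level $p=p_h\ge p'$ is at most $h$. By smoothness there is a constant $\alpha\in(0,1)$ such that $\tilde\lambda=(1-\alpha)\lambda(p)+\alpha\lambda(p')$ satisfies
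\[
\Phi(p,\tilde\lambda)\le1+p-p'\le p/p'.
\]
Repeat the count of Lemma~\ref{lem:first} with shortcut density $cp'$ and exponent $\tilde\lambda$. The step law has total mass at most one. So the expected number of such routes is at most a constant times
\[
e^{\tilde\lambda h}/n=\mu_h^{1-\alpha}\mu_{h'}^{\alpha}e^{-\alpha\lambda(p')(h'-h)}\le(\mu_h+\mu_{h'})e^{-\alpha\lambda(u)(h'-h)}.
\]
The sum over $h\le h'$ is $O(\mu)$.
\end{proof}

\subsection{Fluctuations at the Optimal Width}
Put $\psi(w)=\lambda(F(w))/w$. Say that $F$ has a \emph{regular optimum} if $\psi$ has a unique maximizer $w_*$ on $(0,1]$, this maximizer lies in $(0,1)$, $F$ is twice continuously differentiable near $w_*$, and $\psi''(w_*)<0$. Write $p_*=F(w_*)$, $\lambda_*=\lambda(p_*)$, $\bar\ell_*=\bar\ell(p_*)$, and $\tau=w_*/\lambda_*$. Stationarity gives
\begin{equation}\label{eq:stat}
w_*F'(w_*)\lambda'(p_*)=\lambda_*,
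\end{equation}
so $F'(w_*)>0$ and $p_c<p_*<1$. For example, $k=1$ gives $\lambda(p)=\log(\nu p)$ with $\nu^2=(c+1)\nu+c$. Uniform weights then have a regular optimum whenever $\nu>e$.

In the branching process at level $p_*$, let $W_R$ and $V_R$ be the sums of $e^{-\lambda_*T}$ and $e^{-2\lambda_*T}$ over the birth times in generation $R$. Then $W_R$ is a martingale and $\EE V_R=\Phi(p_*,2\lambda_*)^R$ decays geometrically. As $W_1$ has finite variance, $W_R$ converges in $L^2$ to a limit $W$ of mean one. The probability $\PP(W=0)$ is a fixed point of the offspring generating function, so $\PP(W>0)=\theta(p_*)$.

Let $\mathsf P_p$ be the law of a site $j$ and the lattice labels, with density $cp\,e^{-\lambda(p)(D_p(j)+1)}$. Define the \emph{gain} $\Delta(\eta)=D_p(j)-D_{p+\eta}(j)$. Given the level-$p$ configuration with $D_p(j)=\ell$, the gain is at most $\ell$ and depends on $O(\ell)$ edges. Each closed edge opens independently with probability $\eta/(1-p)$. Since $\ell$ has exponential tails, uniformly for $p$ near $p_*$,
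\begin{equation}\label{eq:gain}
\mathsf P_p(\Delta=i)=\eta r_i(p)+O(\eta^2)\ \ (i\ge1),\quad \mathsf E_p\Delta=\eta\sigma(p)+O(\eta^2),\quad \mathsf E_p\Delta^2=O(\eta).
\end{equation}
Here $(1-p)r_i(p)$ is the $\mathsf P_p$-mean number of closed edges whose opening saves $i$ hops, and $\sigma=\sum_iir_i$. These functions are continuous. Finally put
\[
\rho=\frac{w_*F'(w_*)\sigma(p_*)}{\bar\ell_*},\qquad \kappa=(1-\rho)\,\frac{e^{\lambda_*}}{c\,p_*\bar\ell_*w_*^2}\sqrt{\frac{2\pi\tau}{|\psi''(w_*)|}}.
\]

\begin{theorem}\label{thm:gumbel}
In the Newman--Watts small world, suppose $F$ has a regular optimum. Then $0\le\rho<1$ and, for every real $z$,
\[
\PP\Big(d_B(s,t)>\tau\big(\log n-\tfrac12\log\log n+z\big)\Big)\longrightarrow\EE\exp(-\kappa e^zWW'),
\]
where $W'$ is an independent copy of $W$.
\end{theorem}
The limit law has total mass $\theta(p_*)^2$. The remaining pairs have width above $w_*$ and are located by Theorem~\ref{thm:sw}.

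\begin{proof}
With $\lambda=\lambda(p)$, we have $\Phi(p+\eta,\lambda)\ge(1+\eta/p)\mathsf E_pe^{\lambda\Delta(\eta)}$. Hence $\bar\ell\lambda'=\partial_p\Phi>\lambda\sigma$, and \eqref{eq:stat} gives $\rho<1$.

\emph{Step 1: competing hop counts.} Put $x=\tau(\log n-\frac12\log\log n+z)$, $p_h=F(x/h)$, and $\mu_h=\mu_{p_h}(h)=e^{x\psi(x/h)}/n$. Let $\mathcal H$ be the integers within $(\log n)^{3/5}$ of $x/w_*$. Laplace's method gives
\begin{equation}\label{eq:laplace}
\sum_{h\in\mathcal H}\mu_h\to\frac{e^z}{w_*^2}\sqrt{\frac{2\pi\tau}{|\psi''(w_*)|}},\qquad\max_h\mu_h\to0.
\end{equation}
For fixed $u\in(p_c,p_*)$, the other $h\le x/Q(u)$ contribute $o(1)$, since $\psi$ is upper semicontinuous on $[Q(u),\infty)$ with a unique maximum. Also $\theta(u)\to0$ as $u\downarrow p_c$. By Proposition~\ref{prop:f} and Lemma~\ref{lem:first}, up to probability $o(1)$, we have $d_B(s,t)\le x$ exactly when $d_{p_h}(s,t)\le h$ for some $h\in\mathcal H$.

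We may replace paths by routes here. By Bonferroni's inequality and Lemmas~\ref{lem:first} and~\ref{lem:second}(b), a route of length at most $h$ exists at level $p_h$ with probability at least $(1-o(1))\sum_{i\le h}Y_{p_h}(i)-O(\mu_h^2)$. This is within $o(\mu_h)$ of the upper bound for paths, and the errors sum to $o(1)$.

\emph{Step 2: counting each route once.} Fix an integer $T\ge0$ and two nodes at ring distance at least $\sqrt n$. Call a route \emph{$T$-cheap} if, for some $h\in\mathcal H$, its length at level $p_h$ is at most $h-T$. We claim that
\begin{equation}\label{eq:cheap}
\EE\#\{T\text{-cheap routes between the two nodes}\}\to\kappa e^{z-\lambda_*T}.
\end{equation}
Classify routes by the least such $h$. Values outside the middle half of $\mathcal H$ contribute $o(1)$. Let $\Delta_j$ be the decrease in length from level $p_h$ to level $p_{h-j}$. Then $h$ is least exactly when the length at $p_h$ equals $h-T$ and
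\begin{equation}\label{eq:ballot}
\Delta_j<j\quad\text{for }1\le j\le h-\min\mathcal H.
\end{equation}

The expected number of routes of length $h-T$ is $(1+o(1))\mu_he^{\lambda_*(1-T)}/(cp_*\bar\ell_*)$. Normalize this count to a probability measure on routes and their data. By the computation in Lemma~\ref{lem:first}, up to $o(1)$ in total variation, the segments are independent samples from $\mathsf P_{p_h}$, conditioned on the partial sums of $D+1$ hitting $h-T+1$ and stopped there. The conditioning event has probability $1/\bar\ell_*+o(1)$. With probability $1-o(1)$, the number of segments lies between $r_\pm=\lfloor h/\bar\ell(p_h)\pm h^{2/3}\rfloor$.

Uniformly in $j$, we have $p_{h-j}-p_h=(1+o(1))jw_*F'(w_*)/h$. Fix $J$. By \eqref{eq:gain}, the gains of the first $r_-$ unconditioned segments for $j\le J$ converge to a random walk with compound Poisson steps of mean $\rho$. Given these segments, the hitting probability tends to $1/\bar\ell_*$ in probability, so the conditioning does not change the limit. With probability $1-o(1)$, the next $r_+-r_-$ segments gain nothing for $j\le J$.

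For larger $j$, the gain of the first $r_+$ unconditioned segments is nondecreasing in $j$, with mean $(\rho+o(1))j$ and variance $O(j)$. Apply Chebyshev's inequality along a geometric sequence of values $j$ with ratio close to one. Since $\rho<1$, the probability that \eqref{eq:ballot} fails for some $j>J$ is $O(1/J)+o(1)$. The conditioning costs only a constant factor.

Tak\'acs's ballot theorem \cite{Takacs} states that a random walk $S_j$ with nonnegative integer steps of mean $\rho<1$ satisfies $S_j<j$ for all $j\ge1$ with probability $1-\rho$. So the probability of \eqref{eq:ballot} tends to $1-\rho$. Summing with \eqref{eq:laplace} proves \eqref{eq:cheap}.

\emph{Step 3: Poisson approximation.} Fix $R$. From each of $s$ and $t$, explore $R$ generations of lattice clusters and shortcuts at level $p_*$, revealing the labels of the edges examined. Lattice clusters in $\mathbb Z$ are finite because $p_*<1$. Let $S,S'$ be the two sets of nodes born in generation $R$, with birth times $T_a$. The explorations converge to independent branching processes. With probability $1-o(1)$, all revealed edges have the same state at every level $p_h$, $h\in\mathcal H$, and the explored clusters and the nodes of $S\cup S'$ are pairwise at least $\sqrt n$ apart.

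The expected number of open routes from $s$ to $t$ with at most $2R$ shortcuts is $H^{O(R)}/n$. Any other $0$-cheap route contains a $(T_a+T_{a'})$-cheap route from some $a\in S$ to some $a'\in S'$. Conversely, such a subroute implies $d_B(s,t)\le x$.

We may require the interior segments of the subroute to start far from the explored nodes and from $S\cup S'$. Otherwise, treating the offending segments as pinned, it has at least two excursions. The count in Lemma~\ref{lem:second} bounds the expected number of these by $H^{O(1)}/n$. The remaining routes have unrevealed data, and the restriction removes a fraction $o(1)$ of the possible positions. By \eqref{eq:cheap}, the conditional mean number of cheap ones is $\kappa e^zW_RW'_R+o(1)$.

We use the following theorem \cite{AGG}. Suppose each event $A_i$ is independent of the family of events outside a neighborhood $\mathcal N_i\ni i$. Then the probability that none occurs differs from $\exp(-\sum_i\PP(A_i))$ by at most
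\[
\sum_i\sum_{j\in\mathcal N_i}\PP(A_i)\PP(A_j)+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\PP(A_i\cap A_j).
\]
Take linked routes as neighbors. The diagonal terms sum to $o(1)$, since each route is open with probability at most $c/n$. By Lemma~\ref{lem:second}(c), pairs without a common end contribute $o(1)$. By Lemma~\ref{lem:second}(b), the other pairs contribute $O(V_RW_R'^2+V_R'W_R^2)$, with a constant independent of $R$. Let $n\to\infty$ and then $R\to\infty$. Since $V_R\to0$ and $W_R\to W$ in probability, the theorem follows.
\end{proof}

\section{Barab\'asi--Albert Networks: Width Sets the Distance}
We use the Bollob\'as--Riordan version of the model, with $m\ge2$ edges per new node. It has the following representation \cite{BR}. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, $R_j=\sqrt{\Gamma_j}$, and $R_0=0$. Node $v\in\{1,\dots,n\}$ owns the interval $(R_{m(v-1)},R_{mv}]$. Its $i$th edge goes to the owner of an independent uniform point of $(0,R_{m(v-1)+i}]$.

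We use two published facts. The hop distance between uniform nodes is $(1+o(1))\log n/\log\log n$ with probability tending to one \cite{BR}, \cite[Ch.~8]{Hofstad}. The graphs also converge locally in probability \cite[Ch.~5]{Hofstad}, so Remark~\ref{rem:theta} applies and defines $\theta$.

\begin{theorem}\label{thm:ba}
In the Barab\'asi--Albert network with $m\ge2$ and any weight law $F$ on $(0,1]$,
\[
\frac{\log\log n}{\log n}\,d_B(s,t)-w(s,t)\to0\quad\text{in probability}.
\]
The rescaled distance therefore has limiting distribution function $\theta(F(\cdot))^2$.
\end{theorem}
\begin{proof}
The lower bound follows from $d_B(s,t)\ge w(s,t)d_1(s,t)$. For the upper bound, fix $\eps>0$ and put $J=\lceil(1+\eps)\log n/(2\log\log n)\rceil$. We apply Proposition~\ref{prop:cal} with $a_n=0$ and $b_n(u)=2JQ(u)$. To check (ii), we use a second moment weighted by a random path, as in \cite{BPP}.

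Call $v$ \emph{strong} if $\Gamma_{mv}-\Gamma_{m(v-1)}\ge1$. With probability tending to one, $j/2\le\Gamma_j\le2j$ for all $j\ge\sqrt n$, and at least half of each interval $I_j=(n2^{-j},n2^{1-j}]$ above $\sqrt n$ is strong. Condition on such a $\Gamma$, and put $Z_{xy}=0$ otherwise. A given edge of $v'$ goes to a given strong node $v\in[\sqrt n,v')$ and is open at level $u$ with probability at least $u/(4m\sqrt{vv'})$.

Let $b$ be a large integer constant and $y_i=b+\min(i,2J-i)$. Draw $v_0,\dots,v_{2J}$ independently as follows. Choose $j$ uniformly in $\{1,\dots,y_i\}$, and then choose $v_i$ uniformly among the strong nodes of $I_j$. Call the resulting law $\pi$. All these nodes exceed $\sqrt n$, and $\pi(v_i=v)\le C/(vy_i)$. So they are distinct with probability $1-o(1)$.

Call a sequence $\gamma$ of distinct nodes \emph{open} if, for each $i\ge1$, edge number $1+(i\bmod2)$ of $\max(v_{i-1},v_i)$ goes to the other node and is open at level $u$. These are distinct edges. Put
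\[
Z_{xy}=\sum_{\gamma:x\to y}\pi(\gamma)\frac{\mathbf 1\{\gamma\text{ open}\}}{\PP(\gamma\text{ open})}.
\]
Then $\EE\sum Z_{xy}=1-o(1)$.

For two sequences, $\PP(\text{both open})$ exceeds the product of their probabilities by a factor of at most $C\sqrt{vv'}$ for each pair $v,v'$ consecutive in both. Fix $\gamma$, draw $\gamma'$ from $\pi$, and split their intersection into maximal common subpaths. Consider a subpath with ends $v,v'$ that occupies a given set $I$ of positions in $\gamma'$. Its probability times its factor is at most
\begin{equation}\label{eq:overlap}
(vv')^{-1/2}\prod_{i\in I}(C_1/y_i),
\end{equation}
where $C_1$ depends only on $m$ and $u$. Take $b\ge2C_1$. Summed over all subpaths, directions, and positions, \eqref{eq:overlap} is $O(J^2/\sqrt n)$. Summed over collections of disjoint subpaths, the product is at most $\exp(O(J^2/\sqrt n))$. Hence $\EE(\sum Z_{xy})^2\le1+o(1)$, and $\sum Z_{xy}\to1$ in probability.

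In $\EE\sum Z_{xy}^2$, the two sequences have the same ends. For a common initial subpath $v_0,\dots,v_j$ with $0\le j\le J$, the bound \eqref{eq:overlap} is at most $2^{b+j/2}C_1^{j+1}/(n\,j!)$. For $j>J$, it is at most $2^{J-j}$ times this bound at $J$. So initial subpaths sum to $O(1/n)$, and final subpaths do too. The other common subpaths give a factor $1+o(1)$. Identical sequences contribute $O(C_1^{2J}/(n\,J!^2))$, which is $O(n^{-2})$ by the choice of $J$. Thus $\EE\sum Z_{xy}^2=O(n^{-2})$.

Proposition~\ref{prop:cal} gives $d_B(s,t)\le2J\,w(s,t)+O_{\PP}(1)$. Let $\eps\to0$.
\end{proof}

\section{Conclusion}
The all-pairs distribution of bottleneck distance depends on both topology and weights, in agreement with the observations of \cite{Marla}. What is common to sparse expanders with independent, identically distributed bounded weights is its structure: for most pairs, the distance is set up to a constant by the worse connected endpoint.

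Parts of the question in \cite{Marla} remain open. We have not treated Kronecker graphs or random geometric graphs. For the rewired Watts--Strogatz model we prove Theorem~\ref{thm:ultra} but no explicit law, and for Barab\'asi--Albert networks the explicit law is only to leading order. Weights that are correlated with the topology, as synapse counts may be, are also outside our assumptions.

\section*{Appendix: Sparsity and Expansion of the Ensembles}
We consider four ensembles: Newman--Watts small worlds, Barab\'asi--Albert networks with $m\ge2$, the giant component of $G(n,c/n)$ with $c>1$, and Watts--Strogatz small worlds with $k\ge2$. In the last, each lattice edge $(v,v+j)$, $1\le j\le k$, is independently redirected from $v$ to a uniform node with fixed probability $\beta>0$.

\subsection{Sparsity}
In each ensemble the empirical degree distribution converges in probability to a law whose mean is the limiting average degree. For Barab\'asi--Albert networks this is \cite{BRST}, and for the others it is the usual Poisson limit. The degrees are therefore uniformly integrable, which gives (S).

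\subsection{Expansion}
For the giant component of $G(n,c/n)$, condition (E) is proved in \cite{LM}. For the other ensembles, we expose a spanning forest with $o(n)$ components. We then check that each cut with at least $\eps n$ nodes per side is crossed by a sum of independent edge indicators with mean at least $\delta n$.

This suffices. By Chernoff's bound, a given cut has fewer than $\delta n/2$ such edges with probability at most $e^{-\delta n/8}$. The number of cuts crossed by at most $\delta'n$ forest edges is at most $2^{o(n)}\sum_{i\le\delta'n}\binom ni$. For small $\delta'$, a union bound over these cuts gives (E).

\emph{Newman--Watts.} The ring supplies the forest. At least $c\eps^2n$ shortcuts cross each cut in expectation.

\emph{Watts--Strogatz.} Each component of the edges with $j=1$ contains one cycle. For fixed $N$, the expected number of cycles of length at most $N$ is bounded, so there are $o(n)$ components. Each edge with $j=2$ crosses the cut with probability at least $\beta\eps$.

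\emph{Barab\'asi--Albert.} Condition on $\Gamma$. The first edges form a forest rooted at their loops, and the expected number of loops is $O(\log n)$. For small $\alpha>0$, with probability tending to one, all but $\eps n/2$ nodes own intervals of length at least $\alpha/\sqrt n$, and $R_{mn}\le2\sqrt{mn}$. At least $\eps^2n^2/4$ pairs of such nodes straddle the cut. Each is joined by the second edge of its later node with probability at least $\alpha/(2n\sqrt m)$.

\end{document}
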